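# Quantum Decisions with Convex Loss: One-Shot Two-Point Bounds and Exact Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistician measures $n$ copies of an unknown state $\rho_\theta$ collectively, chooses an action $a$ from a compact convex set, and pays $e^{n\ell(a,\theta)}$, where $\ell$ is continuous and convex in $a$. For every compact model of invertible states in finite dimension, we determine the exponential rate of the minimax risk. It is given by a single-copy variational formula, built from one overlap between two geometric means of the states. The formula decides which continuous convex large-deviation rate functions quantum estimators can achieve. Singular states and separable Hilbert spaces are covered by a limit of such formulas.

For finitely many invertible states, we deduce a single-copy formula for the regularized measured multivariate Rényi divergence with nonnegative weights. We show that one sequence of measurements achieves any continuous concave minorant of it at all weights simultaneously. This gives the exact exponent of every finite Bayesian decision problem on such states, including state exclusion, under repeated block measurements. The main tool is a theorem that constructs a measurement whenever a two-point Cauchy–Schwarz inequality allows one.

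## 1. Introduction

Testing, exclusion and estimation of quantum states are instances of one decision problem. A system is prepared in one of the states $\rho_\theta$, $\theta\in\Theta$. The statistician applies a positive operator-valued measure (POVM) $\{\Lambda_x\}$ to $n$ copies and, on outcome $x$, takes an action $a_x\in\mathcal A$. In the large-deviation regime, one asks how unlikely each action can be made under each hypothesis. We collect these requirements in a function $\ell$ and study

$$
\mathrm{Risk}_n:=\inf_{\{\Lambda_x,\,a_x\}}\ \max_{\theta\in\Theta}\ \sum_x \operatorname{Tr}[\rho_\theta^{\otimes n}\Lambda_x]\,e^{n\ell(a_x,\theta)} .\tag{1}
$$

The risk is at most $e^{o(n)}$ exactly when one measurement gives actions near $a$ probability at most about $e^{-n\ell(a,\theta)}$, for all $a$ and $\theta$ at once.

The task of naming the true hypothesis is well understood. For two states, the error exponent is the quantum Chernoff distance [ACM+07, NS09]. Li showed that the closest pair determines the exponent for finitely many states [Li16]. Cheng and Liu strengthened this to a dimension-free one-shot bound by pairwise errors [CL26]. Their constants were sharpened in [LL26], and exact binary prefactors were obtained in [NBH+26]. In all these results, the exponent comes from an overlap $\operatorname{Tr}[\rho_i^\alpha\rho_j^{1-\alpha}]$ of two single-copy operators.

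Much less is known for other tasks. Even classically, more than two hypot400theses then matter at a time. They enter through the *Hellinger transform*

$$
\mathrm{Hel}_\pi:=\sum_x\exp\int\log P_\theta(x)\,d\pi(\theta),\tag{2}
$$

where $P_\theta$ is the outcome distribution and $\pi$ is a prior. This quantity gives the classical exponents of exclusion [MNW24] and of all finite Bayesian decision problems [PL26]. Park and Lee [PL26] pose the quantum extension as an open direction. For quantum exclusion there are bounds [MNW24, JMMW24]. For estimation there are local results and rate functions of particular measurements [Hay02, Key06]. To our knowledge, even the best exponent of (2) obtainable by measuring is known in general only for two states [HT16]; see [MBV24] for the multivariate setting. The pairwise principle of Cheng and Liu thus suggests a question:

$$
\textit{Does an overlap of two single-copy operators determine the exponent for other losses too?}\tag{Q}
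$$

We show that it does whenever $\ell$ is convex in the action, provided that the two operators are allowed to be geometric means of the hypotheses. Examples include squared distances and $\ell(a,\theta)=D(a\|\rho_\theta)$ in tomography.

To form such a mean, place states of the model on part of the unit circle and the identity on the rest. Factor this matrix function as $FF^*$, with $F$ and $F^{-1}$ bounded and holomorphic in the disc, and put $G=F(0)F(0)^*$. Take two arrangements, in which the states occupy fractions $s$ and $t$ of the circle and together have distribution $\pi$. Define

$$
C(\pi):=-\log\ \sup\ \operatorname{Tr}\Big[\big(G^{1/2}G'G^{1/2}\big)^{\frac1{s+t}}\Big],
$$

where the supremum is over these pairs of arrangements. This is an optimization over functions on the circle, but it involves only operators on one copy.

Our first main result (Theorem 5.1) holds for compact models of invertible states in finite dimension, compact convex $\mathcal A$, and continuous $\ell$ convex in $a$:

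$$
\boxed{\ \lim_{n\to\infty}\frac1n\log\mathrm{Risk}_n=\sup_\pi\Big\{\min_{a\in\mathcal A}\int\ell(a,\theta)\,d\pi(\theta)-C(\pi)\Big\}.\ }\tag{3}
$$

The lower bound holds for every $n$, with no prefactor. Hence such an $\ell$ is an achievable rate function if and only if $\min_a\int\ell\,d\pi\le C(\pi)$ for every prior (Corollary 5.2). For singular states or infinite dimension, the exponent is the limit of (3) along finite-dimensional regularizations (Corollary 5.3).

Our second main result (Theorem 6.1) identifies $C$ as the regularized measured multivariate Rényi divergence. For invertible $\rho_1,\dots,\rho_M$,

$$
\boxed{\ \lim_{n\to\infty}-\frac1n\log\ \inf_{\{\Lambda_x\}}\sum_x\prod_{i=1}^M\operatorname{Tr}[\rho_i^{\otimes n}\Lambda_x]^{\pi_i}=C(\pi).\ }\tag{4}
$$

Different priors may require different measurements. We show that the only obstruction to combining them is concavity in $\pi$. This determines the exponent of every finite Bayesian decision problem on these states under repeated block measurements (Corollary 6.2). For exclusion it is $\max_\pi C(\pi)$. For non-convex problems with unrestricted collective measurements this value is only a lower bound, and their exact exponent remains open in general.

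The difficulty lies in achievability. One can often find operators that have the desired tails and sum approximately to the identity. Normalizing them mixes the outcomes and can destroy exponentially small tails. Theorem 4.1 shows that a two-point inequality is precisely what is needed to make the sum exact.

Section 2 fixes notation. Section 3 proves the one-shot converse, and Section 4 constructs measurements. Section 5 proves (3), and Section 6 treats finitely many hypotheses. Two lemmas are proved in the appendices.

## 2. Notation and Preliminaries

Except in Corollary 5.3, $\Theta$ is a compact metric space and $\theta\mapsto\rho_\theta$ is a continuous map into the invertible density operators on $\mathbb C^d$. The action set $\mathcal A$ is a nonempty compact convex subset of a finite-dimensional space. The function $\ell:\mathcal A\times\Theta\to\mathbb R$ is continuous and convex in $a$. A prior is a Borel probability measure on $\Theta$, and $\ell(a,\pi):=\int\ell(a,\theta)\,d\pi$.

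POVMs have finitely many nonzero effects. By uniform continuity of $\ell$, allowing general POVMs would not change (1). We write $\mathrm{Hel}_\pi(\Lambda)$ for (2) with $P_\theta(x)=\operatorname{Tr}[\rho_\theta^{\otimes n}\Lambda_x]$.

Schatten norms are denoted $\|\cdot\|_p$, with $2/0=\infty$. The unit circle $\mathbb T$ carries normalized Lebesgue measure, written $|J|$. The bounded holomorphic functions on the unit disc form $H^\infty$, and we identify them with their boundary values.

**Fact 2.1 (Spectral factorization [WM57, HL58]).** *Let $W$ be a measurable positive definite matrix function on $\mathbb T$, with $W$ and $W^{-1}$ bounded. Then $W=FF^*$ almost everywhere, where $F$ and $F^{-1}$ have entries in $H^\infty$. The factor $F$ is unique up to a constant unitary on the right. In the scalar case, $\log|F(0)|=\int\log|F|$.*

**Definition 2.2 (Two-point overlap).** Let $\Theta_\circ=\Theta\sqcup\{\circ\}$ and $\rho_\circ=\mathbf 1$. A *labelling* is a measurable map $\omega:\mathbb T\to\Theta_\circ$. Let $\mu_\omega$ be the restriction of its distribution to $\Theta$. Let $F_\omega$ be the factor of $\zeta\mapsto\rho_{\omega(\zeta)}$, and put $G_\omega=F_\omega(0)F_\omega(0)^*$.

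Consider two labellings with $s=\mu_\omega(\Theta)$, $t=\mu_{\omega'}(\Theta)$ and $s+t>0$. Their *prior* is $(\mu_\omega+\mu_{\omega'})/(s+t)$. With $p=2/(s+t)\ge1$, their *overlap* is

$$
Q(\omega,\omega'):=\|F_\omega(0)^*F_{\omega'}(0)\|_p^p=\operatorname{Tr}\Big[\big(G_\omega^{1/2}G_{\omega'}G_\omega^{1/2}\big)^{\frac1{s+t}}\Big].
$$

Finally, $C(\pi):=-\log\sup\{Q(\omega,\omega'):(\omega,\omega')\text{ has prior }\pi\}$.

The matrix $G_\omega$ is the geometric mean of prediction theory and of complex interpolation [WM57, CCRSW82]. We use the following standard interpolation inequality, proved in Appendix A.

**Lemma 2.3 (Interpolation).** *If $E$ is a square matrix with entries in $H^\infty$ and $J\subset\mathbb T$ is measurable, then*

$$
\log\|E(0)\|_{2/|J|}\le\int_J\log\|E\|_2+\int_{\mathbb T\setminus J}\log\|E\|_\infty .
$$

**Polynomials and measurements.** Let $\mathbb S$ be the unit sphere of $\mathbb C^D$, with $\langle z,w\rangle$ linear in $z$. Let $\mathcal P_n$ be the space of homogeneous polynomials of degree $n$. Its dimension $d_n$ grows polynomially in $n$. Put

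$$
k_y^n(z)=\langle z,y\rangle^n,\qquad [f](z,w)=f(z)\overline{f(w)},\qquad \Delta_n(z,w)=\langle z,w\rangle^n .
$$

Give $\mathcal P_n$ the Hilbert norm $\|\cdot\|$ whose reproducing kernel is $\Delta_n$. Then $\Delta_n$ is the kernel of the identity, and $[f]$ is the kernel of the rank-one operator $ff^*$. A finite decomposition $\Delta_n=\sum_i[f_i]$ defines a POVM on the symmetric subspace, under which $z^{\otimes n}$ gives outcome $i$ with probability $|f_i(z)|^2$.

By Schur's lemma and Carathéodory's theorem, for each $n$ there is a finitely supported probability distribution $(\gamma_y)$ on $\mathbb S$ such that

$$
\Delta_n=d_n\sum_y\gamma_y[k_y^n],\qquad\text{and hence}\qquad f=d_n\sum_y\gamma_yf(y)k_y^n .\tag{5}
$$

Writing $\|f\|_{\mathbb S}=\max_{\mathbb S}|f|$, we get $\|f\|_{\mathbb S}\le\|f\|\le\sqrt{d_n}\,\|f\|_{\mathbb S}$.

We also use two elementary facts about unit vectors. First, some unitary $u$ satisfies $uz=w$ and $\|u-\mathbf 1\|_\infty=|z-w|$: take an $SU(2)$ rotation of their span, or a scalar if they are collinear. Second, since $2xx^*-\mathbf 1$ is unitary, we have Buzano's inequality

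$$
|\langle z,x\rangle\langle x,w\rangle|\le b(z,w):=\tfrac12\big(1+|\langle z,w\rangle|\big).\tag{6}
$$

**Fact 2.4 (Polynomials and discs).** *Let $\phi$ be real and continuous on $\mathbb C^D\setminus\{0\}$, with $\phi(\lambda z)=\phi(z)+\log|\lambda|$ and $\phi(0)=-\infty$. Then*

$$
\sup\Big\{\tfrac1n\log|f(z)|:n\ge1,\ f\in\mathcal P_n,\ |f|\le e^{n\phi}\Big\}=\inf_g\int_{\mathbb T}\phi\circ g,
$$

*where $g$ ranges over maps into $\mathbb C^D$ that are holomorphic near the closed disc and satisfy $g(0)=z$.*

Indeed, by Poletsky's theorem [Pol91], the right side is the largest plurisubharmonic minorant $\psi$ of $\phi$. It has the same homogeneity as $\phi$ and is bounded on $\mathbb S$. It is continuous off the origin, because $|\phi\circ u-\phi|\le\epsilon$ for a unitary $u$ implies $|\psi\circ u-\psi|\le\epsilon$. By Siciak's theorem [Kli91, Theorem 5.1.6], such a $\psi$ is the supremum of the functions $\frac1n\log|f|$, $f\in\mathcal P_n$, that lie below it.

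**Fact 2.5 (Random purification [TWZ25, GML25]).** *Identify $d\times d$ matrices with vectors in $\mathbb C^{d^2}$. There is a channel that maps every $\rho^{\otimes n}$ to the mixture of the pure states $(\rho^{1/2}u)^{\otimes n}$ over Haar-random unitaries $u$.*

## 3. One-Shot Two-Point Bounds

This section proves the converse parts of (3) and (4).

**Theorem 3.1 (Two-point bound).** *For every $n$, every prior $\pi$ and every POVM $\Lambda$ on $n$ copies,*

$$
\mathrm{Hel}_\pi(\Lambda)\ge e^{-nC(\pi)},\qquad\qquad \frac1n\log\mathrm{Risk}_n\ge\min_a\ell(a,\pi)-C(\pi).
$$

*In particular, $C(\pi)\ge0$.*

*Remark 3.2 (Comparisons).* Converse bounds from operator geometric means were developed for composite binary testing in [MSW22, FMVW25]. Here the identity is one of the operators being averaged, and the Schatten exponent depends on its weight.

*Proof.* Fix labellings with prior $\pi$, and write $F,F'$ for their factors. Apply Lemma 2.3 to $E=\Lambda_x^{1/2}F^{\otimes n}$ and $J=\omega^{-1}(\Theta)$. On $J$ we have $\|E\|_2^2=P_\omega(x)$. Off $J$, the matrix $F$ is unitary, so $\|E\|_\infty\le1$. Therefore

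$$
\|\Lambda_x^{1/2}F(0)^{\otimes n}\|_{2/s}\le\exp\Big(\tfrac12\int\log P_\theta(x)\,d\mu_\omega\Big),
$$

and likewise for $F'$. Insert $\mathbf 1=\sum_x\Lambda_x$ between the two factors of $(F(0)^*F'(0))^{\otimes n}$. The triangle and Hölder inequalities give

$$
Q(\omega,\omega')^{n/p}\le\sum_x\Big(\exp\int\log P_\theta(x)\,d\pi\Big)^{1/p}.
$$

If $\Lambda$ has $N$ outcomes, this implies $Q^n\le N^{p-1}\mathrm{Hel}_\pi(\Lambda)$.

Apply the last inequality to $\Lambda^{\otimes m}$, with outcomes of the same type merged. There are at most $(m+1)^N$ types. The Hellinger transform is $\mathrm{Hel}_\pi(\Lambda)^m$, since each $P_\theta^{\otimes m}$ is constant on type classes. Taking $m$-th roots and letting $m\to\infty$ gives $Q^n\le\mathrm{Hel}_\pi(\Lambda)$. This proves the first claim, and the trivial POVM gives $C\ge0$.

For any actions $a_x$, the arithmetic–geometric mean inequality gives

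$$
e^{n\min_a\ell(a,\pi)}\,\mathrm{Hel}_\pi(\Lambda)\le\int\sum_xP_\theta(x)\,e^{n\ell(a_x,\theta)}\,d\pi(\theta).\tag{7}
$$

The second claim follows. ∎

## 4. Measurements from Two-Point Inequalities

We now work with pure states $z\in\mathbb S$. Let $I:\mathcal A\times\mathbb S\to[0,\infty)$ be continuous, convex in $a$, and independent of the phase of $z$. For $f\in\mathcal P_n$, put

$$
\|f\|_a:=\max_{z\in\mathbb S}|f(z)|\,e^{nI(a,z)/2},
$$

and define

$$
V_a(z):=\sup\Big\{\tfrac1n\log|f(z)|:n\ge1,\ f\in\mathcal P_n,\ \|f\|_a\le1\Big\}.
$$

Thus $V_a(z)$ measures how large a *single* outcome with rate $I(a,\cdot)$ can be at $z$. The next theorem says when such outcomes can be assembled into a complete measurement.

**Theorem 4.1 (Resolution of the identity).** *The following are equivalent.*

1. *For all $z,w\in\mathbb S$, $\ \sup_a\big(V_a(z)+V_a(w)\big)\ge\log|\langle z,w\rangle|$.*
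2. *For every $\varepsilon>0$ there are $n\ge1$ and finitely many $f_i\in\mathcal P_n$ and $a_i\in\mathcal A$ with*
$$
\sum_i[f_i]=\Delta_n,\qquad\sum_i\|f_i\|_{a_i}^2\le e^{\varepsilon n}.
$$

*Remark 4.2 (Comparisons).* Catlin and D'Angelo [CD99] use a global Cauchy–Schwarz condition to write high powers of a Hermitian polynomial as sums of squares. Here $\Delta_n$ is trivially a sum of squares. The issue is that each square must obey one of the prescribed bounds.

*Proof.* Statement 2 implies statement 1 because

$$
|\langle z,w\rangle|^n\le\sum_i|f_i(z)f_i(w)|\le e^{\varepsilon n}\,e^{n\sup_a(V_a(z)+V_a(w))}.
$$

For the converse, assume statement 1 and fix $\eta>0$. There are five steps.

**Step 1: Admissible Polynomials.** Define

$$
\mathcal F_n^a=\{f\in\mathcal P_n:\|f\|_{\mathbb S}\le1,\ \|f\|_a\le e^{3\eta n}\},\qquad\mathcal F_n=\bigcup_a\mathcal F_n^a .
$$

By convexity of $I$, the product of $f\in\mathcal F_m^a$ and $g\in\mathcal F_n^{a'}$ lies in $\mathcal F_{m+n}^{(ma+na')/(m+n)}$. In particular,

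$$
\mathcal F_m\mathcal F_n\subset\mathcal F_{m+n}.\tag{8}
$$

For $z,w\in\mathbb C^D$, put

$$
U(z,w)=\sup_{n,\ f\in\mathcal F_n}|f(z)f(w)|^{1/n},\qquad U_a(z)=\sup_{n,\ f\in\mathcal F_n^a}|f(z)|^{1/n}.
$$

We claim that $U(z,w)=\sup_aU_a(z)U_a(w)$. The inequality "$\le$" is clear. For $f,g\in\mathcal F_n^a$, Jensen's formula in $\lambda$ provides $\lambda\in\mathbb T$ such that $h=(f+\lambda g)/2\in\mathcal F_n^a$ satisfies

$$
|h(z)h(w)|\ge\tfrac14|f(z)g(w)|.\tag{9}
$$

Applying this to high powers of near-optimal polynomials proves "$\ge$".

On $\mathbb S$ we have $e^{-\max I/2}\le e^{V_a}\le U_a\le1$. Hence $U>0$ on $\mathbb S^2$, and statement 1 gives

$$
|\langle z,w\rangle|\le U(z,w)\le1\qquad(z,w\in\mathbb S).\tag{10}
$$

If a unitary $u$ changes $I$ by at most $\epsilon$, then $f\in\mathcal F_n^a$ implies $e^{-n\epsilon/2}f\circ u\in\mathcal F_n^a$. So the functions $U_a$ are equicontinuous on $\mathbb S$. By homogeneity, $U$ is continuous on $\mathbb C^D\times\mathbb C^D$.

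Fix an integer $L\ge1$ with $\max I\le2\eta L$. From now on, $n=(L+1)m$.

**Step 2: Localized Polynomials Are Nearly Admissible.** We show that there are $c>0$ and infinitely many $m$ with the following property.

> $(\ast)$ If $y\in\mathbb S$, $g\in\mathcal P_n$ and $|g|\le2b(\cdot,y)^m$ on $\mathbb S$, then some $\tilde g\in3\mathcal F_n$ satisfies $\|g-\tilde g\|_{\mathbb S}\le e^{-cm}$.

The construction uses Carleman's extrapolation formula [Aiz93]. Choose $\delta\in(0,1)$ such that $|I(a,z)-I(a,z')|\le\eta$ whenever $|z-z'|\le3\delta$. Put

$$
J=\{\lambda\in\mathbb T:|\lambda-1|\le\delta\},\qquad\beta=\frac{\eta|J|}{1-|J|}\le\eta .
$$

By Fact 2.1, there is $\varphi\in H^\infty$ with $\varphi(0)=1$ whose modulus is $e^\eta$ on $J$ and $e^{-\beta}$ off $J$.

Take a finite $\delta$-net $(w_j)$ of $\mathbb S$. Statement 1 with $z=w=w_j$ gives actions $a_j$ and polynomials $f_j\in\mathcal P_n$ with

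$$
\|f_j\|_{a_j}\le1,\qquad|f_j(w_j)|\ge e^{-\beta n/2}.
$$

By taking powers, this holds for all $j$ whenever $m$ is a multiple of a fixed integer. We consider only such $m$.

Let $x\in\mathbb S$ satisfy $|x-w_j|\le2\delta$. Choose a unitary $u$ with $ux=w_j$ and $\|u-\mathbf 1\|_\infty\le2\delta$. Put $u_\lambda=xx^*+\lambda(\mathbf 1-xx^*)$. The polynomial $\lambda\mapsto f_j(uu_\lambda z)$ takes the value $f_j(w_j)k_x^n(z)$ at $0$. Therefore

$$
k_x^n=\frac1{f_j(w_j)}\int_{\mathbb T}\varphi(\lambda)^n\,f_j\circ(uu_\lambda).
$$

Let $\tilde k_x$ be the same expression with the integral restricted to $J$. For $\lambda\in J$, the unitary $uu_\lambda$ is within $3\delta$ of $\mathbf 1$, so $\|f_j\circ(uu_\lambda)\|_{a_j}\le e^{\eta n/2}$. For other $\lambda\in\mathbb T$, we use $\|f_j\|_{\mathbb S}\le1$. This gives

$$
\|\tilde k_x\|_{a_j}\le e^{2\eta n},\qquad\|k_x^n-\tilde k_x\|_{\mathbb S}\le e^{-\beta n/2}.\tag{11}
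$$

Changing the phase of $x$ multiplies $k_x^n$ by a phase. So an approximant satisfying (11) also exists for every phase multiple of $x$.

Now take $y$ and $g$ as in $(\ast)$, and choose $w_j$ within $\delta$ of $y$. Then (11) is available, with this one $j$, for every $x$ in $Y=\{x\in\mathbb S:|\langle x,y\rangle|\ge1-\delta^2/2\}$. Following (5), put

$$
\tilde g=d_n\sum_{x\in Y}\gamma_x\,g(x)\,\tilde k_x .
$$

Outside $Y$ we have $|g|\le2(1-\delta^2/4)^m$. Hence

$$
\|\tilde g\|_{a_j}\le2d_ne^{2\eta n},\qquad\|g-\tilde g\|_{\mathbb S}\le2d_n\big(e^{-\beta n/2}+(1-\delta^2/4)^m\big).
$$

Since $\|g\|_{\mathbb S}\le2$ and $d_n$ grows polynomially, $(\ast)$ follows for large $m$.

**Step 3: An Approximate Measurement.** Define the bounded convex sets

$$
\mathcal C=\operatorname{conv}\big\{[f]:f\in\mathcal P_n,\ \min_a\|f\|_a\le e^{4\eta n}\big\},
$$

$$
\mathcal T=\operatorname{conv}\big\{d_n^{-1}[fk_x^m]:f\in\mathcal F_{Lm},\ x\in\mathbb S\big\}.
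$$

Both contain $0$, and $\mathcal C$ is compact. In this step and the next we prove, for large $m$ satisfying $(\ast)$, that

$$
\text{for every }T\in\mathcal T\text{ there is }T'\in\mathcal T\text{ with }\ \Delta_n-T+T'\in11d_n\,\mathcal C.\tag{12}
$$

By convexity, it suffices to treat $T=[v]$ with $v=d_n^{-1/2}fk_x^m$.

Since $\|v\|\le1$, the operator $\mathbf 1-vv^*$ has a square root $\mathbf 1-\tau vv^*$ with $0\le\tau\le1$. Multiplying (5) on both sides by this square root gives

$$
\Delta_n-[v]=d_n\sum_y\gamma_y[g_y],\qquad g_y=k_y^n-\tau\,\overline{v(y)}\,v .
$$

By (6), $|g_y|\le2b(\cdot,y)^m$. Apply $(\ast)$ and set

$$
S=d_n\sum_y\gamma_y[\tilde g_y]\in9d_n\,\mathcal C,\qquad R=\Delta_n-[v]-S .
$$

We have two bounds for $R$ on $\mathbb S^2$. Comparing $g_y$ with $\tilde g_y$ gives

$$
|R|\le5d_ne^{-cm}.\tag{13}
$$

On the other hand, the definition of $U$, (6) and (10) give $|\Delta_n|\le U^n$, $|[v]|\le U^{Lm}b^m$ and $|S|\le9d_nU^n$. Both $U$ and $b$ are at most $(1+U)/2$. Thus

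$$
|R|\le11d_n\,U^{Lm}\Big(\frac{1+U}2\Big)^m .\tag{14}
$$

Use (13) where $U^L\ge e^{-c/2}$, and (14) elsewhere. There is then $c'>0$ such that, for large $m$ and uniformly in $v$,

$$
|R|\le e^{-c'm}\,U^{Lm}\quad\text{on }\mathbb S^2.\tag{15}
$$

**Step 4: Making the Remainder Positive.** By (15) and Lemma 4.3 below, for large $m$ we can write

$$
R=\sum_ic_i[f_iq_i],\qquad f_i\in\mathcal F_{Lm},\quad q_i\in\mathcal P_m,\quad\|q_i\|_{\mathbb S}\le1,\quad\sum_i|c_i|\le\frac1{d_nd_m^2}.
$$

Since $R$ is Hermitian, we may replace each $c_i$ by its real part. Put

$$
T'=\sum_i|c_i|\,d_m\,[f_i]\,\Delta_m ,
$$

where products of kernels are pointwise. Expanding $\Delta_m$ by (5) shows that $T'\in\mathcal T$.

Because $\|q_i\|^2\le d_m$, the kernel $|c_i|d_m\Delta_m+c_i[q_i]$ represents a positive operator on $\mathcal P_m$ of trace at most $2|c_i|d_m^2$. Diagonalize it and multiply by $[f_i]$. This writes $R+T'$ as a nonnegative combination, of total weight at most $2$, of kernels $[f_iq]$ with $\|q\|_{\mathbb S}\le\|q\|=1$. If $f_i\in\mathcal F_{Lm}^a$, the choice of $L$ gives

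$$
\|f_iq\|_a\le e^{3\eta Lm}\,e^{m\max I/2}\le e^{4\eta n}.
$$

Hence $R+T'\in2\mathcal C$. Since $\Delta_n-T+T'=S+(R+T')$, this proves (12).

**Step 5: Telescoping.** Fix a large $m$ for which (12) holds. Start from $T_0=0$ and apply (12) repeatedly, obtaining $T_j\in\mathcal T$ with $\Delta_n-T_j+T_{j+1}\in11d_n\mathcal C$. Averaging over $j<N$ gives

$$
\Delta_n+\frac{T_N}N\in11d_n\,\mathcal C .
$$

As $\mathcal T$ is bounded and $\mathcal C$ is closed, $\Delta_n\in11d_n\mathcal C$. Thus $\Delta_n=\sum_i[f_i]$ with $\sum_i\|f_i\|_{a_i}^2\le11d_ne^{8\eta n}$ for suitable $f_i$ and $a_i$. Taking $\eta=\varepsilon/9$ and $m$ large completes the proof. ∎

The lemma used in Step 4 relies only on Step 1. It is proved in Appendix B.

**Lemma 4.3 (Signed decomposition).** *For every $\epsilon>0$ there is a constant $A_\epsilon$ with the following property. Let $R$ be a polynomial in $(z,\bar w)$, homogeneous of degree $(L+1)m$ in each of $z$ and $\bar w$. If $|R|\le U^{Lm}$ on $\mathbb S^2$, then $R$ is a finite sum*

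$$
R=\sum_ic_i[f_iq_i],\qquad f_i\in\mathcal F_{Lm},\quad q_i\in\mathcal P_m,\quad\|q_i\|_{\mathbb S}\le1,\quad\sum_i|c_i|\le A_\epsilon e^{\epsilon m}.
$$

## 5. Exact Risk Exponents

We return to mixed states. Put

$$
r^\star:=\sup_\pi\Big\{\min_a\ell(a,\pi)-C(\pi)\Big\}.
$$

This number is finite because $0\le C<\infty$.

**Theorem 5.1 (Risk exponent).** *Under the assumptions of Section 2, $\mathrm{Risk}_n\ge e^{nr^\star}$ for every $n$, and*

$$
\lim_{n\to\infty}\frac1n\log\mathrm{Risk}_n=r^\star .
$$

*Remark (Convexity).* Convexity cannot be dropped, even classically. Take two distinct coins with biases $q$ and $1-q$, where $0<q<1$, and let $\xi$ be their Chernoff distance. Allow two actions, with $\ell=2\xi$ for a wrong guess and $\ell=0$ otherwise. Then $r^\star=0$, whereas the risk exponent is $\xi$.

*Proof.* The lower bound is Theorem 3.1. Measuring two blocks separately and averaging the actions, with weights proportional to the block lengths, gives $\mathrm{Risk}_{m+n}\le\mathrm{Risk}_m\mathrm{Risk}_n$. By Fekete's lemma,

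$$
\lim_n\frac1n\log\mathrm{Risk}_n=\inf_n\frac1n\log\mathrm{Risk}_n.\tag{16}
$$

It therefore suffices to find one good block length.

**Step 1: Reduction to Pure States.** Let $\mathbb C^D$ be the space of $d\times d$ matrices with the Hilbert–Schmidt inner product. For $\theta\in\Theta$, set

$$
\nu_\theta(K)=\|\rho_\theta^{-1/2}K\|_\infty,\qquad e_a(\theta)=\ell(a,\theta)-r^\star .
$$

Also set $\nu_\circ(K)=\|K\|_2$ and $e_a(\circ)=0$. Define

$$
\phi_a(K)=\min_{\theta\in\Theta_\circ}\Big\{\log\nu_\theta(K)-\tfrac12e_a(\theta)\Big\},\qquad I(a,K)=-2\phi_a(K)\quad(K\in\mathbb S).
$$

This $I$ is continuous, nonnegative, phase invariant and convex in $a$. Moreover, $I(a,\rho_\theta^{1/2}u)\ge\ell(a,\theta)-r^\star$ for every unitary $u$.

Suppose statement 1 of Theorem 4.1 holds for $I$. Apply the channel of Fact 2.5, followed by the measurement from statement 2. Under $\theta$, the expected loss is

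$$
\int\sum_i|f_i(\rho_\theta^{1/2}u)|^2\,e^{n\ell(a_i,\theta)}\,du\le e^{nr^\star}\sum_i\|f_i\|_{a_i}^2\le e^{n(r^\star+\varepsilon)}.
$$

With (16), this proves the theorem. It remains to verify statement 1. Suppose instead that, for some $K,K'\in\mathbb S$ and a real $\xi$,

$$
\sup_a\big(V_a(K)+V_a(K')\big)<\xi<\log|\operatorname{Tr}K^*K'|.\tag{17}
$$

**Step 2: One Pair of Discs for All Actions.** For a matrix function $g$ with entries in $H^\infty$, a labelling $\omega$ and $\delta\ge0$, put

$$
\Phi_a^\delta(g,\omega)=\int_{\mathbb T}\Big[\log\big(\nu_\omega(g)+\delta\big)-\tfrac12e_a(\omega)\Big].
$$

For $\delta>0$, this is continuous and concave in $a$.

Suppose $g$ is continuous on $\mathbb T$. For $\delta>0$, uniform continuity shows that labellings constant on finitely many arcs minimize the integrand to any uniform accuracy. As $\delta\downarrow0$, its minimum over labels decreases to $\phi_a\circ g$. So Fact 2.4 and (17) provide, for each $a$, discs $g,g'$ with centres $K,K'$, such step labellings $\omega,\omega'$, and $\delta>0$ with

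$$
\Phi_a^\delta(g,\omega)+\Phi_a^\delta(g',\omega')<\xi .
$$

By compactness of $\mathcal A$, finitely many choices suffice, and we may use their smallest $\delta$. The minimax theorem then gives weights $\lambda_j$ summing to one such that

$$
\sum_j\lambda_j\big[\Phi_a^\delta(g_j,\omega_j)+\Phi_a^\delta(g_j',\omega_j')\big]<\xi\qquad\text{for all }a.\tag{18}
$$

We discard the terms of weight zero.

Next we merge the discs; compare the approximation of Jensen measures in [BS92]. Partition $\mathbb T$ into arcs $J_j$ with $|J_j|=\lambda_j$. Choose $\chi_j\in H^\infty$ of modulus $1$ on $J_j$ and of small constant modulus elsewhere. For $N\ge1$, define

$$
g(\zeta)=K+\sum_j\Big(g_j\big(\zeta^N\chi_j(\zeta)\big)-K\Big),\qquad\omega(\zeta)=\omega_j\big(\zeta^N\chi_j(\zeta)\big)\ \text{ on }J_j .
$$

Then $g(0)=K$. On $J_j$, the summands with index other than $j$ are uniformly small. So we can choose the small modulus, independently of $N$, to ensure

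$$
\nu_\theta(g)\le\nu_\theta\big(g_j(\zeta^N\chi_j)\big)+\delta\quad\text{on }J_j,\ \text{for all }\theta\in\Theta_\circ .
$$

By the Riemann–Lebesgue lemma, the distribution of $\zeta^N\chi_j(\zeta)$ on $J_j$ converges weakly to the uniform distribution as $N\to\infty$. The integrands in (18) are bounded and have finitely many discontinuities. They depend on $a$ only through finitely many bounded numbers $e_a(\theta)$. Consequently,

$$
\Phi_a^0(g,\omega)\le\sum_j\lambda_j\Phi_a^\delta(g_j,\omega_j)+o(1)
$$

uniformly in $a$. Construct $(g',\omega')$ in the same way. For large $N$,

$$
\max_a\big[\Phi_a^0(g,\omega)+\Phi_a^0(g',\omega')\big]<\log|\operatorname{Tr}K^*K'|.\tag{19}
$$

**Step 3: Comparison with the Overlap.** Let $F,F'$ be the factors of $\omega,\omega'$, and let $s,t$ be as in Definition 2.2. Apply Lemma 2.3 to $E=F^{-1}g$ and $J=\omega^{-1}(\circ)$. On $J$ we have $\|E\|_2=\nu_\circ(g)$, and off $J$ we have $\|E\|_\infty=\nu_\omega(g)$. Thus

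$$
\log\|F(0)^{-1}K\|_{2/(1-s)}\le\int\log\nu_\omega(g),
$$

and similarly for $K'$. Now write

$$
K^*K'=\big(F(0)^{-1}K\big)^*\,\big(F(0)^*F'(0)\big)\,\big(F'(0)^{-1}K'\big).
$$

Hölder's inequality with $\frac{1-s}2+\frac{s+t}2+\frac{1-t}2=1$ yields

$$
\log|\operatorname{Tr}K^*K'|\le\int\log\nu_\omega(g)+\int\log\nu_{\omega'}(g')+\log\|F(0)^*F'(0)\|_{2/(s+t)} .
$$

In particular, both integrals are finite. If $s+t=0$, the last term vanishes, which contradicts (19).

Otherwise, let $\pi$ be the prior of $(\omega,\omega')$. The last term is at most $-\frac{s+t}2C(\pi)$. The left side of (19) equals the sum of the two integrals minus $\frac{s+t}2(\min_a\ell(a,\pi)-r^\star)$. Therefore

$$
\min_a\ell(a,\pi)-C(\pi)>r^\star .
$$

This contradicts the definition of $r^\star$, so (17) is impossible. ∎

**Corollary 5.2 (Achievable convex rate functions).** *Under the assumptions of Section 2, the following are equivalent.*

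1. *There are $n$-copy estimators $\hat a_n$ and numbers $\varepsilon_n\to0$ such that, for all $\theta$ and all $B\subset\mathcal A$,*
$$
\Pr\nolimits_\theta[\hat a_n\in B]\le\exp\Big(-n\inf_{a\in B}\ell(a,\theta)+n\varepsilon_n\Big).
$$
2. *For every prior $\pi$, $\ \min_a\ell(a,\pi)\le C(\pi)$.*

*Proof.* By Theorem 5.1, statement 2 says that $\mathrm{Risk}_n\le e^{o(n)}$. This implies statement 1 by Markov's inequality. Conversely, partition $\mathcal A$ into $N$ sets on which every $\ell(\cdot,\theta)$ varies by at most $\epsilon$. Statement 1 gives $\mathrm{Risk}_n\le Ne^{n(\epsilon+\varepsilon_n)}$, and $\epsilon$ is arbitrary. ∎

**Corollary 5.3 (Singular states and infinite dimension).** *Keep the assumptions on $\Theta$, $\mathcal A$ and $\ell$. Let $\theta\mapsto\rho_\theta$ be any trace-norm continuous family of states on a separable Hilbert space. Take nonzero finite-rank projections $\Pi_k\uparrow\mathbf 1$, and put*

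$$
\rho_\theta^{(k)}=\big(1-\tfrac1k\big)\Pi_k\rho_\theta\Pi_k+\Big(1-\big(1-\tfrac1k\big)\operatorname{Tr}[\Pi_k\rho_\theta]\Big)\frac{\Pi_k}{\operatorname{Tr}\Pi_k}.
$$

*Let $r_k^\star$ be the value of $r^\star$ for this invertible model on the range of $\Pi_k$. Then*

$$
\lim_{n\to\infty}\frac1n\log\mathrm{Risk}_n=\lim_{k\to\infty}r_k^\star .
$$

*Proof.* Equation (16) still holds; call its value $r$. The map $\rho_\theta\mapsto\rho_\theta^{(k)}$ is a channel, so $r\le r_k^\star$. By compactness, $\rho_\theta^{(k)}\to\rho_\theta$ in trace norm uniformly in $\theta$. For fixed $n$ the loss is bounded, so the risks $\mathrm{Risk}_n^{(k)}$ of the regularized models converge to $\mathrm{Risk}_n$. Since $r_k^\star\le\frac1n\log\mathrm{Risk}_n^{(k)}$, we get $\limsup_kr_k^\star\le\frac1n\log\mathrm{Risk}_n$. Let $n\to\infty$. ∎

## 6. Multiple Hypotheses and Measured Rényi Divergences

Now let $\Theta=\{1,\dots,M\}$, with invertible states on $\mathbb C^d$. For a POVM $\Lambda$ on $n$ copies, put

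$$
h_\Lambda(\pi):=-\frac1n\log\mathrm{Hel}_\pi(\Lambda).
$$

This function is continuous and, by Hölder's inequality, concave. Theorem 3.1 gives $h_\Lambda\le C$. The next theorem shows that these are the only limits on how large $h_\Lambda$ can be.

**Theorem 6.1 (Measured Hellinger transforms).**

1. *Let $h\le C$ be continuous and concave on the probability simplex, and let $\varepsilon>0$. For all large $n$, one POVM $\Lambda$ on $n$ copies satisfies $h_\Lambda(\pi)\ge h(\pi)-\varepsilon$ for every $\pi$.*
2. *The function $C$ is Lipschitz, and (4) holds for every $\pi$.*

*Proof.* A continuous concave function is the infimum of the affine functions above it. By compactness, there are finitely many $E^j\in\mathbb R^M$ with

$$
h(\pi)\le\min_j\pi\cdot E^j\le h(\pi)+\varepsilon/2 .
$$

Take $\mathcal A=\operatorname{conv}\{E^j\}$ and $\ell(a,i)=a_i$. Then $r^\star\le\varepsilon/2$. For large $n$, Theorem 5.1 provides a strategy with risk at most $e^{n\varepsilon}$. By (7), its POVM satisfies statement 1.

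For statement 2, choose $\kappa$ with $\rho_i\le\kappa\rho_j$ for all $i,j$. Suppose $\tilde\omega$ is obtained from $\omega$ by replacing labels in $\Theta$ with other labels in $\Theta$ on a set of measure $\tau$. Then $\|F_{\tilde\omega}^{-1}F_\omega\|_\infty^2$ is at most $\kappa$ on this set and equals $1$ elsewhere. Lemma 2.3 with $J=\emptyset$ gives $G_\omega\le\kappa^\tau G_{\tilde\omega}$.

A pair with prior $\pi$ can be turned into a pair with prior $\pi'$ by such replacements on total measure $\frac{s+t}2\|\pi-\pi'\|_1$. The overlap is increasing and homogeneous of degree $1/(s+t)$ in each mean. Hence

$$
|C(\pi)-C(\pi')|\le\tfrac12(\log\kappa)\|\pi-\pi'\|_1 .
$$

Apply statement 1 to $h(\pi')=C(\pi)-\frac12(\log\kappa)\|\pi'-\pi\|_1$. Together with Theorem 3.1, this proves (4). ∎

Consider a finite Bayesian decision problem with positive prior probabilities. Decision $j$ costs $w(j,i)\ge0$ under hypothesis $i$, and no decision is free under all hypotheses. Call $S\subset\Theta$ *conflicting* if every decision has positive cost under some $i\in S$.

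A *block strategy* applies one fixed POVM to successive blocks of a fixed length, and then decides optimally from all the outcomes. Let $E_{\rm block}$ be the supremum, over block lengths and POVMs, of the decay exponent of the expected cost per copy.

**Corollary 6.2 (Finite decision problems).** *For invertible states in finite dimension,*

$$
E_{\rm block}=\sup_h\ \min_{S\text{ conflicting}}\ \max_{\pi:\ \operatorname{supp}\pi\subset S}h(\pi),
$$

*where $h$ ranges over the continuous concave functions with $h\le C$. For state exclusion, where $w(j,i)=\delta_{ij}$, this equals $\max_\pi C(\pi)$.*

*Proof.* Fix a POVM $\Lambda$, and let $P_i(\mathbf x)$ be the probability of an outcome sequence. Up to constant factors, the optimal expected cost is

$$
\sum_{\mathbf x}\min_j\max_{i:\,w(j,i)>0}P_i(\mathbf x)=\sum_{\mathbf x}\max_{S\text{ conflicting}}\ \min_{i\in S}P_i(\mathbf x).
$$

The classical multivariate Chernoff theorem [MNW24] states that $\sum_{\mathbf x}\min_{i\in S}P_i(\mathbf x)$ has exponent $\max_{\operatorname{supp}\pi\subset S}h_\Lambda(\pi)$ per copy. So the strategy has exponent $\min_S\max_\pi h_\Lambda(\pi)$, as in [PL26]. Each $h_\Lambda$ is an allowed $h$. By Theorem 6.1, each allowed $h$ is at most $h_\Lambda+\varepsilon$ for some $\Lambda$. This proves the formula. For exclusion, only $S=\Theta$ is conflicting, and (4) applies. ∎

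*Remark 6.3 (Minimality).* By (4), $C(\pi)$ does not increase under channels with invertible outputs, and it scales linearly under tensor powers. It is the smallest quantity with these two properties that equals $-\log\mathrm{Hel}_\pi$ on commuting states. In this sense it is the multivariate analogue of the sandwiched Rényi divergence.

*Remark 6.4 (Examples).* We evaluate $C$ in three cases.

1. *Commuting states.* Here $G_\omega=\exp\int\log\rho_\theta\,d\mu_\omega$. Every pair with prior $\pi$ has overlap $\operatorname{Tr}\exp\int\log\rho_\theta\,d\pi$, which is the classical Hellinger transform.

2. *Two states.* Let $\pi=(\alpha,1-\alpha)$ and $z=\max\{\alpha,1-\alpha\}$. Using one state in each labelling, we can take $G=\rho_1^{\alpha/z}$ and $G'=\rho_2^{(1-\alpha)/z}$. By (4) and the known binary formula [HT16], this choice is optimal:
$$
C(\pi)=-\log\operatorname{Tr}\Big[\big(\rho_1^{\alpha/2z}\rho_2^{(1-\alpha)/z}\rho_1^{\alpha/2z}\big)^z\Big].
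$$

3. *A qubit with unknown phase.* For a continuous model, take $\Theta=\mathbb T$, the uniform prior, $0<r<1$, and
$$
\rho_\zeta=\frac12\begin{pmatrix}1&r\bar\zeta\\ r\zeta&1\end{pmatrix}=F(\zeta)F(\zeta)^*,\qquad F(\zeta)=\frac1{\sqrt2}\begin{pmatrix}1&0\\ r\zeta&\sqrt{1-r^2}\end{pmatrix}.
$$
The labellings $\omega(\zeta)=\omega'(\zeta)=\zeta$ have overlap $1-r^2/2$. Conversely, measure the total spin $n/2-j$ and then a coherent direction $y$ as in [Key06], using the weights of (5). The outcome has probability at most
$$
(n+1)\gamma_y\binom nj(\det\rho_\zeta)^j\langle y|\rho_\zeta|y\rangle^{n-2j}.
$$
The geometric mean of $\langle y|\rho_\zeta|y\rangle$ over $\zeta$ is at most $1/2$, so $\mathrm{Hel}_\pi\le(n+1)(1-r^2/2)^n$. Theorem 3.1 now gives $C(\pi)=-\log(1-r^2/2)$. This stays bounded as $r\to1$, whereas the formula of the first example would give $-\frac12\log(1-r^2)$.

## Appendix A. The Interpolation Inequality

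Lemma 2.3 is a form of Stein–Hirschman interpolation; see [SBT17] for its use in trace inequalities. We follow the log-majorization argument of [HKT17].

*Proof of Lemma 2.3.* We may assume $E(0)\neq0$, so that $E\ne0$ almost everywhere on $\mathbb T$. Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, and put $\bar\sigma_i=\exp\int\log\sigma_i(E)$. Subharmonicity of $\log\|\wedge^jE\|_\infty$ gives

$$
\prod_{i\le j}\sigma_i(E(0))\le\prod_{i\le j}\bar\sigma_i\qquad\text{for all }j .
$$

The case $j=1$ proves the lemma when $|J|=0$. Otherwise, put $q=2/|J|$. Weak log-majorization implies

$$
\|E(0)\|_q^q\le\sum_i\bar\sigma_i^{\,q}\le\exp\Big(q\int_{\mathbb T\setminus J}\log\|E\|_\infty\Big)\sum_i\exp\Big(\frac1{|J|}\int_J\log\sigma_i(E)^2\Big).
$$

The functions $\sigma_i(E)^2/\|E\|_2^2$ sum to one. By Jensen's inequality, their geometric means over $J$ sum to at most one. So the last sum is at most $\exp\big(q\int_J\log\|E\|_2\big)$. ∎

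## Appendix B. Signed Decompositions via Functional Calculus

Lemma 4.3 is an instance of the principle that submultiplicative norms on graded rings are asymptotically supremum norms; see Finski [Fin22]. We derive it from the following classical result.

**Fact B.1 (Holomorphic functional calculus [Gam69, Chapter III]).** *Let $\mathsf p$ be a submultiplicative seminorm on $\mathbb C[x_1,\dots,x_N]$ with $\mathsf p(1)=1$. Put*

$$
X=\{x\in\mathbb C^N:|P(x)|\le\mathsf p(P)\text{ for all }P\}.
$$

*For every bounded open $\Omega\supset X$, there is a constant $A$ such that $\mathsf p(P)\le A\sup_\Omega|P|$ for all $P$.*

Here $X$ is the joint spectrum of the coordinates in the completed Banach algebra. The inequality expresses the continuity of their functional calculus.

*Proof of Lemma 4.3.* Put

$$
\mathcal V_m=\{[fq]:f\in\mathcal F_{Lm},\ q\in\mathcal P_m,\ \|q\|_{\mathbb S}\le1\},\qquad\mathcal V_0=\{1\}.
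$$

By (8), $\mathcal V_m\mathcal V_{m'}\subset\mathcal V_{m+m'}$.

The set $\mathcal V_1$ contains a fixed positive multiple of every $[k_x^{L+1}]$. By polarization, these kernels span the polynomials of bidegree $(L+1,L+1)$ in $(z,\bar w)$. So we may choose $B>0$ such that each monomial of this bidegree, divided by $B^{2L+2}$, lies in the absolutely convex hull of $\mathcal V_1$.

Let $\Sigma\subset\mathbb C[z,\bar w]$ consist of the polynomials

$$
P\cdot z^\alpha\bar w^\beta/B^{|\alpha|+|\beta|},\qquad P\in\mathcal V_j,\quad j\ge0,
$$

where $\alpha,\beta$ are multi-indices. This set spans $\mathbb C[z,\bar w]$ and is closed under products. The gauge $\mathsf p$ of its absolutely convex hull is therefore a submultiplicative seminorm. Evaluation at the origin shows that $\mathsf p(1)=1$.

Let $(z,\bar w)$ belong to the corresponding set $X$. Then all its coordinates have modulus at most $B$. We claim that

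$$
U(z,w)^L\,|z|\,|w|\le1.\tag{20}
$$

We may assume $z,w\ne0$. Take $f\in\mathcal F_k$, and let $m$ be a multiple of $k$. The argument for (9), applied to $k^m_{z/|z|}$ and $k^m_{w/|w|}$, gives $q\in\mathcal P_m$ with

$$
\|q\|_{\mathbb S}\le1,\qquad|q(z)q(w)|\ge\tfrac14(|z||w|)^m .
$$

The kernel $[f^{Lm/k}q]$ lies in $\Sigma$, so its modulus at $(z,w)$ is at most one. Taking $m$-th roots and letting $m\to\infty$ gives $|f(z)f(w)|^{L/k}|z||w|\le1$. The supremum over $k$ and $f$ is (20).

Since $U$ is continuous, the set

$$
\Omega=\big\{(z,\bar w):|z_i|,|w_i|<B+1\text{ for all }i,\ \ U(z,w)^L|z||w|<e^\epsilon\big\}
$$

is a bounded open neighbourhood of $X$. By homogeneity, the hypothesis on $R$ gives $|R|\le(U^L|z||w|)^m\le e^{\epsilon m}$ on $\Omega$. Fact B.1 then writes $R$ as a finite combination of elements of $\Sigma$ whose coefficients have total modulus at most $A_\epsilon e^{\epsilon m}$.

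Discard the terms whose bidegree differs from that of $R$, since they sum to zero. In each remaining term, $|\alpha|=|\beta|=(L+1)(m-j)$. Split the monomial into $m-j$ monomials of bidegree $(L+1,L+1)$. By the choice of $B$, the whole term lies in the absolutely convex hull of $\mathcal V_m$. This is the required decomposition. ∎

## References

- [ACM+07] K. M. R. Audenaert et al., Discriminating states: the quantum Chernoff bound, *Phys. Rev. Lett.* 98 (2007).
- [Aiz93] L. Aizenberg, *Carleman's Formulas in Complex Analysis*, Kluwer, 1993.
- [BS92] S. Bu and W. Schachermayer, Approximation of Jensen measures by image measures under holomorphic functions and applications, *Trans. Amer. Math. Soc.* 331 (1992).
- [CCRSW82] R. Coifman, M. Cwikel, R. Rochberg, Y. Sagher and G. Weiss, A theory of complex interpolation for families of Banach spaces, *Adv. Math.* 43 (1982).
- [CD99] D. Catlin and J. D'Angelo, An isometric imbedding theorem for holomorphic bundles, *Math. Res. Lett.* 6 (1999).
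- [CL26] H.-C. Cheng and P.-C. Liu, Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics, arXiv:2606.06246.
- [Fin22] S. Finski, Submultiplicative norms and filtrations on section rings, arXiv:2210.03039.
- [FMVW25] P. E. Frenkel, M. Mosonyi, P. Vrana and M. Weiner, Error bounds for composite quantum hypothesis testing and a new characterization of the weighted Kubo–Ando geometric means, arXiv:2503.13379.
- [Gam69] T. W. Gamelin, *Uniform Algebras*, Prentice-Hall, 1969.
- [GML25] F. Girardi, F. A. Mele and L. Lami, Random purification channel made simple, arXiv:2511.23451.
- [Hay02] M. Hayashi, Two quantum analogues of Fisher information from a large deviation viewpoint of quantum estimation, *J. Phys. A* 35 (2002).
- [HKT17] F. Hiai, R. König and M. Tomamichel, Generalized log-majorization and multivariate trace inequalities, *Ann. Henri Poincaré* 18 (2017).
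- [HL58] H. Helson and D. Lowdenslager, Prediction theory and Fourier series in several variables, *Acta Math.* 99 (1958).
- [HT16] M. Hayashi and M. Tomamichel, Correlation detection and an operational interpretation of the Rényi mutual information, *J. Math. Phys.* 57 (2016).
- [JMMW24] K. Ji, H. K. Mishra, M. Mosonyi and M. M. Wilde, Barycentric bounds on the error exponents of quantum hypothesis exclusion, arXiv:2407.13728.
- [Key06] M. Keyl, Quantum state estimation and large deviations, *Rev. Math. Phys.* 18 (2006).
- [Kli91] M. Klimek, *Pluripotential Theory*, Oxford University Press, 1991.
- [Li16] K. Li, Discriminating quantum states: the multiple Chernoff distance, *Ann. Statist.* 44 (2016).
- [LL26] K.-Y. Lee and L. Lami, Sharp pairwise reduction for quantum hypothesis testing, arXiv:2609.28440.
- [MBV24] M. Mosonyi, G. Bunth and P. Vrana, Geometric relative entropies and barycentric Rényi divergences, *Linear Algebra Appl.* 699 (2024).
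- [MNW24] H. K. Mishra, M. Nussbaum and M. M. Wilde, On the optimal error exponents for classical and quantum antidistinguishability, *Lett. Math. Phys.* 114 (2024).
- [MSW22] M. Mosonyi, Zs. Szilágyi and M. Weiner, On the error exponents of binary state discrimination with composite hypotheses, *IEEE Trans. Inf. Theory* 68 (2022).
- [NBH+26] T. Nuradha, S. Bhalerao, C. Hirche, M. M. Wilde and M. Xu, Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing, arXiv:2611.30038.
- [NS09] M. Nussbaum and A. Szkoła, The Chernoff lower bound for symmetric quantum hypothesis testing, *Ann. Statist.* 37 (2009).
- [PL26] H.-Y. Park and S.-H. Lee, Optimal regret exponents for Bayesian statistical decision problems, arXiv:2606.08895.
- [Pol91] E. A. Poletsky, Plurisubharmonic functions as solutions of variational problems, *Proc. Sympos. Pure Math.* 52, Part 1 (1991).
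- [SBT17] D. Sutter, M. Berta and M. Tomamichel, Multivariate trace inequalities, *Commun. Math. Phys.* 352 (2017).
- [TWZ25] E. Tang, J. Wright and M. Zhandry, Conjugate queries can help, arXiv:2510.07622.
- [WM57] N. Wiener and P. Masani, The prediction theory of multivariate stochastic processes I, *Acta Math.* 98 (1957).
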